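# Over-the-Air Federated Meta-Learning of Normalized Models: A Channel Threshold for Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-training supports personalization only if the pre-trained model still responds to fine-tuning. We ask how good the wireless channel must be for this to hold in Air-meta-pFL, the over-the-air meta-learning protocol of Wen, Xing and Simeone. For scale-invariant losses, the standard model of normalized networks, we prove a phase transition. When a noise index of the uplink is below $1+(4\alpha/\eta-1)/Q$, the gain from fine-tuning stays bounded away from zero. Here $\alpha$ and $\eta$ are the inner and outer learning rates, and $Q$ is the number of local steps. Above this value the gain vanishes, and the model approaches the stationary points of conventional, non-personalized federated learning. For exact gradients without sparsification, the critical signal-to-noise ratio is explicit and is the same for all losses and tasks in the class. Random sparsification to $k$ of $d$ coordinates with error memory multiplies the effect of fading and noise by $2d/k-1$, and can make every transmit power insufficient. Finally, with constant learning rates, the stationary convergence error tends to zero if and only if the gain from fine-tuning does.

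## I. Introduction

In meta-learning-based personalized federated learning (meta-pFL), devices jointly pre-train a model that a new device later adapts by a gradient step [2], [3]. Wen, Xing and Simeone [1] introduced a wireless version, *Air-meta-pFL*, in which sparsified updates are summed over a fading channel. Their bounds suggest that channel impairments slow convergence while reducing the generalization gap.

Neither metric shows whether fine-tuning still does anything, since a model that ignores fine-tuning can score well on both. The question matters for the experiments of [1], which use a batch-normalized network, constant learning rates and a protocol without weight decay. A normalized network depends only on the direction of its weights $\theta$. A fine-tuning step of size $\alpha$ therefore acts on that direction with the effective size $\alpha/\|\theta\|^2$, and the norm $\|\theta\|$ is whatever pre-training has made it.

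This paper determines what Air-meta-pFL does to the norm. The inner adaptation step and the local steps shrink it. Device sampling, fading and receiver noise inflate it. All five effects are proportional to the same measure of task heterogeneity, so the loss and the data cancel from their balance, and a threshold on the channel remains.

### A. Related Works

Air-meta-pFL combines model-agnostic meta-learning (MAML) [2], [3] with analog compression [4] and error memory [5]. Benefits of channel impairments for generalization are studied in [1], [6]. These works do not address whether adaptation remains effective.

The link between weight norm and effective learning rate is due to [7], among others. The closest result to ours is by Arora, Li and Lyu [8]. They show that stochastic gradient descent (SGD) can only increase the norm of scale-invariant weights, and that this growth gives convergence without tuning the learning rate. Explicit weight decay instead produces an equilibrium norm [9], [10], or instability when it is too strong [11]. Norm growth was connected to loss of plasticity in [12].

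Quantities conserved by gradient flow are known to drift under gradient noise [13] and under the ascent step of sharpness-aware minimization [14]. The expansion showing that MAML and local steps reward aligned within-task gradients is from [15]. Our proofs use the virtual iterate of [5] and Lamperti's method for processes with asymptotically vanishing drift [16].

We know of no earlier result showing that meta-learning controls the norm without weight decay, or locating the noise level at which this control fails.

### B. Contributions

1. We prove the phase transition for the discrete-time protocol with fading, receiver noise, partial participation, local steps, mini-batches and random sparsification with memory. It holds from every initialization and for every outer learning rate, without convexity or a diffusion approximation.
2. We establish both phases for top-$k$ sparsification, with bounds in place of the exact amplification factor.
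3. For networks that are only partly normalized, we show that a power scaling factor bounded above and below freezes every normalized block, at every finite signal-to-noise ratio (SNR).
4. We prove that, for normalized models, Air-meta-pFL converges exactly when fine-tuning becomes useless. An example shows that retuning the fine-tuning step afterwards need not repair the damage.

Sections II and III give the model and the performance metrics. Sections IV and V analyze fine-tuning and convergence. Section VI evaluates the threshold, Section VII concludes, and the Appendix contains the proofs.

## II. Preliminaries and System Model

### A. Preliminaries

There are $n\ge2$ devices with fixed data distributions $\mu_1,\dots,\mu_n$, which may be empirical distributions. A new device has a distribution $\mu\sim\tau$. For $\theta\in\mathbb R^d$ with $d\ge2$, let $f_\mu(\theta)=\mathbb E_{Z\sim\mu}\ell(\theta;Z)$ and $f_i=f_{\mu_i}$. We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$. The conventional and the meta-learning objectives are
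$$f(\theta)=\operatorname{avg}_i f_i(\theta),\qquad F(\theta)=\operatorname{avg}_i f_i\big(\theta-\alpha\nabla f_i(\theta)\big).$$

The initial point $\theta^{(0)}$ is arbitrary. In round $t$, a uniformly random set $\mathcal I^{(t)}$ of $s=rn$ devices is active. Each active device starts from $\theta^{(t)}$ and takes $Q$ steps
$$\theta\leftarrow\theta-\eta\,(I-\alpha H)\,G'. \tag{1}$$
Here $G$ is a mini-batch gradient at $\theta$, $G'$ is a mini-batch gradient at $\theta-\alpha G$, and $H$ is a mini-batch Hessian at $\theta$. All mini-batches consist of $m_B$ fresh independent samples from $\mu_i$. The case $m_B=\infty$ means exact gradients. The starting point minus the final point is denoted by $\Delta_i^{(t)}$.

### B. Communication Model

Each device keeps a memory vector, initially zero. An active device computes
$$g_i^{(t)}=\mathrm{Comp}_k\big(m_i^{(t)}+\Delta_i^{(t)}\big),\qquad m_i^{(t+1)}=m_i^{(t)}+\Delta_i^{(t)}-g_i^{(t)},$$
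and an inactive device leaves its memory unchanged. The operator $\mathrm{Comp}_k$ keeps either $k$ uniformly random coordinates (*rand-$k$*) or the $k$ coordinates of largest magnitude (*top-$k$*).

The device scales $g_i^{(t)}$ by $\sqrt{\rho^{(t)}}/\eta$, cancels the phase of its channel $h_i^{(t)}$, and transmits a linear projection over $M$ channel uses. As in [1], the resulting server update is
$$\theta^{(t+1)}=\theta^{(t)}-\frac1s\sum_{i\in\mathcal I^{(t)}}\frac{|h_i^{(t)}|}{\mu_h}\,g_i^{(t)}-\frac{\eta}{\mu_h s\sqrt{\rho^{(t)}}}\,n_{\rm est}^{(t)}, \tag{2}$$
where $\mu_h=\mathbb E|h_i^{(t)}|>0$ and $n_{\rm est}^{(t)}$ is the receiver's estimation error. We also write $\sigma_h^2=\mathbb E|h_i^{(t)}|^2$.

## III. Performance Metrics for Over-the-Air Pre-Training

Convergence is measured in [1] by the *stationary convergence error*
$$\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta^{(t)})\|^2 .$$
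We pair it with the *fine-tuning gain* of a new device,
$$\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\,\mathbb E_{\mu\sim\tau}\Big[f_\mu(\theta^{(t)})-f_\mu\big(\theta^{(t)}-\alpha\nabla f_\mu(\theta^{(t)})\big)\Big].$$
The protocol is *frozen* if $\mathcal G_T\to0$, and *tunable* if $\liminf_T\mathcal G_T>0$.

## IV. Fine-Tuning Analysis

### A. Assumptions

**Assumption 1 (Channel).** The coefficients $h_i^{(t)}$ are i.i.d. with all moments finite. The errors $n_{\rm est}^{(t)}$ are i.i.d. $\mathcal N(0,vI_d)$ with $v>0$. The two sequences are independent of each other and of all sampling.

**Assumption 2 (Power Control).** The active devices spend an average power budget $P$ in every round, so that $\rho^{(t)}\sum_{i\in\mathcal I^{(t)}}\|g_i^{(t)}\|^2=\eta^2sMP$. If all these vectors vanish, the server makes no update.

This is a per-round form of the power constraint of [1]. It models operation at a fixed SNR, as in the experiments there.

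**Assumption 3 (Normalized Model).** The loss $\ell(\cdot;Z)$ is $C^2$, and
$$\ell(c\theta;Z)=\ell(\theta;Z)\qquad\text{for all } \|\theta\|\ge1,\ c\ge1 .$$
Its value, gradient and Hessian are bounded uniformly in $\theta$ and $Z$. The Hessian bound $L_G$ satisfies $0<\alpha\le1/L_G$.

This is the usual scale-invariant idealization, with the singularity at the origin smoothed out. Section IV-D treats separately normalized filters and trainable output layers.

**Assumption 4 (Heterogeneous Tasks).** For every $\theta$, both
$$V(\theta)=\operatorname{avg}_i\|\nabla f_i(\theta)\|^2\quad\text{and}\quad V_\tau(\theta)=\mathbb E_{\mu\sim\tau}\|\nabla f_\mu(\theta)\|^2$$
are positive, and some device started from $\theta$ has $\mathbb E\|\Delta_i\|^2>0$.

In words, no model is stationary for all tasks at once. For $Q=1$, exact gradients and $\alpha<1/L_G$, the last condition follows from $V>0$.

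### B. Analysis with Random Sparsification

Define the *threshold* and the *noise index*
$$\nu^*=\underbrace{\frac{4\alpha}{\eta Q}}_{\text{Inner step}}+\underbrace{\frac{Q-1}{Q}}_{\text{Local steps}},\qquad \nu_0=\nu_s+A(\nu_h+\nu_v), \tag{3}$$
where
$$\nu_s=\underbrace{\frac{n-s}{s(n-1)}}_{\text{Device sampling}},\quad \nu_h=\underbrace{\frac1s\Big(\frac{\sigma_h^2}{\mu_h^2}-1\Big)}_{\text{Fading}},\quad \nu_v=\underbrace{\frac{dv}{\mu_h^2s^2MP}}_{\text{Estimation error}},\quad A=\underbrace{\frac{2d}{k}-1}_{\text{Memory}} .$$
None of these quantities involves the loss or the data.

Two corrections do involve them. For a unit vector $u$, let
$$\Gamma(u)=\frac{\operatorname{avg}_i\operatorname{Cov}_{Z\sim\mu_i}\nabla\ell(u;Z)}{Qm_B},\qquad \Xi(u)=A\operatorname{avg}_i\nabla f_i(u)\nabla f_i(u)^\top+\Gamma(u),$$
$$b(u)=\frac{\operatorname{tr}\Gamma(u)}{V(u)},\qquad \omega(u)=\frac{2(d-k)}{2d-k-1}\cdot\frac{\sum_j u_j^2\,\Xi_{jj}(u)}{\operatorname{tr}\Xi(u)} .$$
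They satisfy $b=O(1/m_B)$ and $0\le\omega(u)\le\|u\|_\infty^2$. The corrected index is
$$\nu(u)=\nu_s+\frac{b(u)}s+\big(A+b(u)\big)\Big[\big(1+2\omega(u)\big)\nu_h+\Big(1+\frac2d\Big)\nu_v\Big]\ \ge\ \nu_0 . \tag{4}$$
Finally, let $\mathcal C=\{u:\|u\|=1,\ \nabla f(u)=0\}$. This set is nonempty and compact.

**Theorem 4.1 (Fine-Tuning Threshold).** *Under Assumptions 1–4, Air-meta-pFL with rand-$k$ and any $\eta>0$ satisfies the following.*

*(i) If $\max_{\mathcal C}\nu<\nu^*$, it is tunable.*

*(ii) If $\min_{\mathcal C}\nu>\nu^*$, it is frozen, and $\mathcal G_T=O(T^{-\epsilon})$ for some $\epsilon>0$.*

*(iii) If $\nu_0>\nu^*$, then $\mathcal G_T=\Theta(T^{-1/2})$.*

*Proof:* See Appendix B. ∎

**Corollary 4.1 (Critical SNR).** *Suppose in addition that gradients are exact, and that either $k=d$ or $|h_i^{(t)}|$ is constant. If $\nu_s+A\nu_h\ge\nu^*$, the protocol is frozen at every power. Otherwise it is tunable for $P/v>\mathrm{SNR}^*$ and frozen for $P/v<\mathrm{SNR}^*$, where*
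$$\mathrm{SNR}^*=\frac{A\,(d+2)}{\mu_h^2s^2M\,(\nu^*-\nu_s-A\nu_h)} . \tag{5}$$

*Proof:* Here $b=0$ and $\omega\nu_h=0$, so $\nu(u)=\nu_0+2A\nu_v/d$ for every $u$. ∎

The condition in (iii) is always independent of the loss and the data. It is close to necessary for freezing when the mini-batches are large and no single coordinate dominates the directions in $\mathcal C$.

The factor $A$ arises because the memory releases each coordinate in rare, large bursts. It compensates for the coordinates that a device withholds, but it never observes the channel error on the bursts. That error is proportional to their energy.

The index (4) does not depend on $\alpha$ or $\eta$. Hence, for any channel, a small enough ratio $\eta/\alpha$ restores the tunable phase. Since $\nu^*=1+(4\alpha/\eta-1)/Q$, additional local steps raise the threshold when $\alpha<\eta/4$ and lower it when $\alpha>\eta/4$.

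### C. Analysis with Top-$k$ Sparsification

Let $\bar b=\max_{\mathcal C}b$, and define
$$A_-=\min_{u\in\mathcal C}\frac{\operatorname{avg}_i\max\{\|\nabla f_i(u)\|^2,\ \|\nabla f_i(u)\|_1^2/k\}}{V(u)} .$$

**Theorem 4.2 (Top-$k$ Sparsification).** *Under Assumptions 1–4, Air-meta-pFL with top-$k$, $k<d$, has $\mathcal G_T=\Theta(T^{-1/2})$ if*
$$\nu_s+A_-(\nu_h+\nu_v)>\nu^* .$$
*It is tunable if*
$$\nu_s+\frac{\bar b}{s}+\frac{12d}{k}(1+\bar b)(\nu_h+\nu_v)<\nu^* .$$

*Proof:* See Appendix B. ∎

If the task gradients are dense, in the sense that $\|\nabla f_i\|_1^2\ge cd\|\nabla f_i\|^2$ on $\mathcal C$, then $A_-\ge cd/k$. Top-$k$ then also amplifies the impairments by a factor of order $d/k$.

### D. Analysis with Bounded Power Scaling

Under Assumption 2, the receiver noise in (2) shrinks together with the updates. The generalization analysis of [1] instead bounds $\rho^{(t)}$ above and below. In that regime the conclusion needs only part of the model to be normalized.

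**Theorem 4.3 (Freezing of Normalized Blocks).** *Let Assumption 1 hold, and let $\ell(\cdot;Z)$ be $C^2$ with uniformly bounded gradient and Hessian. Let $\Pi$ project onto a block of at least two coordinates, and suppose that $\ell$ is unchanged when this block is multiplied by $c\ge1$, provided $\|\Pi\theta\|\ge1$. Use top-$k$ with $k\le d$. Suppose that $\rho^{(t)}$ lies in a fixed compact subset of $(0,\infty)$ and is chosen before the fading magnitudes and the noise of round $t$ are drawn. Then*
$$\frac1T\sum_{t<T}\mathbb E\frac1{1+\|\Pi\theta^{(t)}\|}=O(T^{-1/2}).$$
*Consequently, omitting this block from the fine-tuning step changes $\mathcal G_T$ by $O(T^{-1/2})$.*

*Proof:* See Appendix C. ∎

For a network with normalized filters and a trainable head, receiver noise thus eventually confines adaptation to the unnormalized parameters. This resembles the head-only adaptation that [17] imposes by design.

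## V. Convergence Analysis

The next result holds on both sides of the threshold and at the threshold itself.

**Theorem 5.1 (Convergence versus Fine-Tuning).** *Under Assumptions 1–4, with either sparsifier,*
$$\mathcal E_T\to0\quad\Longleftrightarrow\quad\mathcal G_T\to0 .$$
*More precisely, there are constants $C$ and $c(\epsilon)>0$, independent of $T$, such that $\mathcal E_T\le C\mathcal G_T$, and $\mathcal G_T\ge\epsilon$ implies $\mathcal E_{T+2}\ge c(\epsilon)$. Moreover,*
$$\frac1T\sum_{t<T}\mathbb E\Big[\|\theta^{(t)}\|^2\,\|\nabla f(\theta^{(t)})\|^2\Big]\le C\sqrt{\mathcal G_T}. \tag{6}$$

*Proof:* See Appendix D. ∎

Lowering the SNR through (5) therefore removes the floor of $\mathcal E_T$ and also removes the benefit of personalization. For normalized models, a worse channel improves asymptotic convergence. This is opposite to the trend of the upper bound in [1], though it does not contradict that bound.

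For $\|\theta\|\ge1$, the integrand in (6) equals $\|\nabla f(\theta/\|\theta\|)\|^2$. In the frozen phase, the direction of the iterate at a uniformly random round thus approaches $\mathcal C$ in probability. These are the stationary directions of conventional federated learning, and they can be poor starting points for any fine-tuning step size.

**Example 5.1.** Let $d\ge4$. Fix a smooth map $\pi$ that equals $\theta/\|\theta\|$ for $\|\theta\|\ge1$ and is a diffeomorphism of the open unit ball. Take two equally likely tasks with deterministic losses
$$f_\pm=\epsilon\pi_1\pm(\epsilon\pi_2+\pi_3\pi_4),\qquad 0<\epsilon\le1,$$
with $Q=1$ and a fixed $\alpha<1/L_G$. Then $f=\epsilon\pi_1$, $\mathcal C=\{\pm e_1\}$, and Assumptions 3 and 4 hold.

At $\pm e_1$ both task gradients are nonzero and parallel to $e_2$. As the direction of $\theta$ approaches $\mathcal C$, a gradient step of any length therefore ends at a direction within $o(1)$ of the $(e_1,e_2)$ plane. The loss there is at least $-2\epsilon-o(1)$. In contrast, $F(e_3)=-\alpha/(1+\alpha^2)+O(\epsilon)$. For small $\epsilon$, a frozen run has a constant excess meta-test loss, however the fine-tuning step size is chosen.

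## VI. Numerical Results

Table I evaluates (3) for $n=9$, $\alpha=\eta$ and Rayleigh fading, as in [1]. The last two rows use the local-step counts, participation levels and sparsification rates of the convergence and generalization experiments of [1], with $rn=2.7$ rounded to $3$.

**Table I. Threshold and noise index for rand-$k$**

| $Q$ | $s$ | $k/d$ | $\nu^*$ | $\nu_s+A\nu_h$ | $\mathcal G_T=\Theta(T^{-1/2})$ when |
|---|---|---|---|---|---|
| 5 | 3 | 1 | 1.6 | 0.34 | $\nu_v>1.26$ |
| 5 | 3 | 0.04 | 1.6 | 4.71 | always |
| 1 | 9 | 0.06 | 4 | 0.98 | $\nu_v>0.094$ |

For $Q=5$ and $s=3$, the protocol is frozen at every power once $k/d<0.126$. These entries evaluate the asymptotic theory for a fully normalized model. They are not simulations, and they do not predict the outcome of the 200-round top-$k$ experiments of [1].

## VII. Conclusion and Discussion

For normalized models, Air-meta-pFL preserves the benefit of fine-tuning when the uplink noise index is below $1+(4\alpha/\eta-1)/Q$. Above this value it converges, but to stationary directions of the non-personalized objective. A decreasing meta-gradient norm should therefore be read together with the weight norm.

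Several points remain open. Theorem 4.1 does not decide the case $\min_{\mathcal C}\nu\le\nu^*\le\max_{\mathcal C}\nu$, which is a single SNR value in Corollary 4.1. For top-$k$ we have only bounds on the threshold. Our statements concern time averages, and their constants depend on the model and may be large. Finally, we have not treated several separately normalized blocks under Assumption 2.

## Appendix

### A. Important Lemmas

Assumptions 1–4 are in force except in Appendix C. The positive constants $C,c,N$ may change from line to line, and do not depend on $t$, $T$ or the current state.

Write $\langle y\rangle=(1+\|y\|^2)^{1/2}$, and note that
$$\langle y\rangle\le\langle y'\rangle(1+\|y-y'\|). \tag{7}$$
Scale invariance gives $\|\nabla^j\ell(\theta;Z)\|\le C\langle\theta\rangle^{-j}$ for $j\le2$, and hence $\|\Delta_i\|\le C\langle\theta\rangle^{-1}$.

Since $\alpha\le1/L_G$, the gain at $\theta$ lies between $\frac\alpha2V_\tau(\theta)$ and $\frac{3\alpha}2V_\tau(\theta)$. The function $V_\tau$ is continuous, positive, and homogeneous of degree $-2$ outside the unit ball. Therefore
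$$\mathcal G_T\asymp\frac1T\sum_{t<T}\mathbb E\langle\theta^{(t)}\rangle^{-2}. \tag{8}$$

We drop the round index, mark next-round quantities by $+$, and write $\mathbb E_t$ for expectation given the past. For every device, $\Delta_i$, $g_i$ and $m_i'=m_i+\Delta_i-g_i$ denote what it would compute if active. Following [5], set $\bar m=\frac1s\sum_{i=1}^nm_i$ and $x=\theta-\bar m$. Then (2) becomes
$$x^+=x-\frac1s\sum_{i\in\mathcal I}\Delta_i-\zeta,\qquad \zeta=\frac1s\sum_{i\in\mathcal I}\Big(\frac{|h_i|}{\mu_h}-1\Big)g_i+\frac{\eta\,n_{\rm est}}{\mu_hs\sqrt\rho}.$$
Given the active set and the updates, $\zeta$ has mean zero. By Assumption 2,
$$\mathbb E_t\,\zeta\zeta^\top=\operatorname{avg}_i\mathbb E_t\Big[\nu_h\,g_ig_i^\top+\frac{\nu_v}d\|g_i\|^2I\Big]. \tag{9}$$

Define
$$R=\langle x\rangle,\qquad z=1+R\max_i\|m_i\|,\qquad \xi=1+\sum_i|h_i|+\|n_{\rm est}\| .$$
We write $\tilde O(R^j)$ for a quantity bounded in norm by $C(z\xi)^NR^j$. The factor $\xi^N$ is absorbed into $C$ on taking $\mathbb E_t$. By (7), both $R/\langle\theta\rangle$ and its inverse are at most $Cz$. Thus $m_i$, $\Delta_i$, $g_i$, $\zeta$ and $x^+-x$ are all $\tilde O(R^{-1})$.

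Let $\delta_i$ be $\eta$ times the sum of the $Q$ mini-batch gradients $G'$ in (1), each evaluated at $x$ instead. Its mean and covariance are
$$a_i=\eta Q\nabla f_i(x),\qquad \Sigma_i=\frac{\eta^2Q}{m_B}\operatorname{Cov}_{Z\sim\mu_i}\nabla\ell(x;Z).$$
Put $\bar a=\operatorname{avg}_ia_i=\eta Q\nabla f(x)$.

**Lemma A.1 (Local Updates).** *We have $\Delta_i=\delta_i+\tilde O(R^{-3})$, $x^\top\Delta_i=\tilde O(R^{-2})$, and*
$$\mathbb E_t\,\theta^\top\Delta_i=\tfrac12\nu^*\|a_i\|^2+\tilde O(R^{-4}).$$

*Proof:* Fix a large constant $C_0$. If $R\le C_0z$, the claims hold because every term is bounded by a polynomial in $z$.

Otherwise, all points at which the device evaluates derivatives lie within $Cz/R$ of $x$ and have norm at least $R/2>1$. Moving a gradient from such a point to $x$ changes it by $\tilde O(R^{-3})$. Also $HG'=\tilde O(R^{-3})$. This proves the first claim. The second follows from $x^\top\delta_i=0$.

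Differentiating the scale invariance gives $y^\top\nabla\ell(y;Z)=0$ and $\nabla^2\ell(y;Z)\,y=-\nabla\ell(y;Z)$ for $\|y\|>1$. Let $y$ be the local iterate after $q$ steps, and let $G''$ be the gradient at $y$ on the mini-batch used for $H$. Since $Hy=-G''$ and $(y-\alpha G)^\top G'=0$,
$$y^\top(I-\alpha H)G'=\alpha\,(G+G'')^\top G'. \tag{10}$$
Move all gradients to $x$ and use the independence of the mini-batches. The mean of (10) is then $2\alpha\|\nabla f_i(x)\|^2+\tilde O(R^{-4})$. In the same way, $(\theta-y)^\top(I-\alpha H)G'$ has mean $q\eta\|\nabla f_i(x)\|^2+\tilde O(R^{-4})$.

Adding these, multiplying by $\eta$ and summing over $0\le q<Q$ gives the coefficient $2\alpha\eta Q+\eta^2Q(Q-1)/2=\frac12\nu^*\eta^2Q^2$. ∎

**Lemma A.2 (Drift).** *For $p\in[1,2]$ and $\kappa\in\mathbb R$, let*
$$\varphi(x)=\frac{R^{2p}}p+\eta Q(1-\nu_s-\kappa)R^{2p-2}f(x).$$
*Then $\mathbb E_t[\varphi^+-\varphi]=R^{2p-2}\big(D_p+\kappa\|\bar a\|^2\big)+\tilde O(R^{2p-6})$, where*
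$$\begin{aligned}D_p={}&(\nu_s-\nu^*)\operatorname{avg}_i\|a_i\|^2+\frac1s\operatorname{avg}_i\operatorname{tr}\Sigma_i+2\bar m^\top\bar a\\&+\operatorname{avg}_i\mathbb E_t\Big[(\nu_h+\nu_v)\|g_i\|^2+2(p-1)\Big(\frac{\nu_v}d\|g_i\|^2+\nu_h\frac{(x^\top g_i)^2}{R^2}\Big)\Big].\end{aligned} \tag{11}$$

*Proof:* Let $Y=(R^+)^2-R^2$. Sampling without replacement gives
$$\mathbb E_t\Big\|\frac1s\sum_{i\in\mathcal I}\delta_i\Big\|^2=\nu_s\operatorname{avg}_i\|a_i\|^2+(1-\nu_s)\|\bar a\|^2+\frac1s\operatorname{avg}_i\operatorname{tr}\Sigma_i .$$
Together with $x=\theta-\bar m$, Lemma A.1 and (9), this yields
$$\mathbb E_tY=D_1+(1-\nu_s)\|\bar a\|^2+\tilde O(R^{-4}).$$
Moreover, $Y=-2x^\top\zeta+\tilde O(R^{-2})=\tilde O(1)$. By Taylor's formula, the increment of $R^{2p}/p$ is
$$R^{2p-2}Y+2(p-1)R^{2p-4}(x^\top\zeta)^2+\tilde O(R^{2p-6}),$$
where (7) controls the derivative at intermediate points. Equation (9) and $\|x\|^2=R^2-1$ turn the second term into the $(p-1)$ term of (11).

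The function $R^{2p-2}f$ has gradient $R^{2p-2}\nabla f+(2p-2)R^{2p-4}f\,x$ and Hessian $O(R^{2p-4})$. Lemma A.1 therefore gives
$$\mathbb E_t\big[(R^{2p-2}f)^+-R^{2p-2}f\big]=-\frac{R^{2p-2}\|\bar a\|^2}{\eta Q}+\tilde O(R^{2p-6}). \tag{12}$$
Combining the two expansions proves the lemma. ∎

**Lemma A.3 (Moments).** *For every $q$, $\sup_t\mathbb E z_t^q<\infty$. Furthermore, $\mathbb ER_t^4\le C(t+1)$ and $\mathcal G_T\ge cT^{-1/2}$.*

*Proof:* Let $J=\lfloor d/k\rfloor+1$ and $N_0=nJ$. Split the $N_0$ rounds starting at $t$ into $n$ groups of $J$ rounds. Say that a *flush* starts at $t$ if each device $i$ is active throughout the $i$-th group and, for rand-$k$, its selections there cover all coordinates. This event has a fixed positive probability and depends only on the draws in those rounds. After a flush,
$$\max_i\|m_i^{(t')}\|\le C\sum_{j=t}^{t'-1}\langle\theta^{(j)}\rangle^{-1}\qquad\text{for all }t'\ge t+N_0. \tag{13}$$
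For rand-$k$ this holds because every memory entry has been reset. For top-$k$, some coordinate is selected twice, since $Jk>d$. At its second selection it is a sum of updates made since time $t$, and its magnitude bounds that of every entry left in the memory.

Fix $t$. Let $L$ be the smallest positive multiple of $N_0$ such that a flush starts at $t-L\ge0$, and let $L=t$ if there is none. Then $\Pr(L\ge j)\le Ce^{-cj}$ and $\|m_i^{(t)}\|\le CL$. All moments of the memories, and hence of the increments of $\theta$, are therefore bounded uniformly in time. By (7) and (13),
$$z_t\le1+C\sum_{j=1}^t\mathbf 1\{L\ge j\}\big(1+\|x^{(t)}-\theta^{(t-j)}\|\big).$$
By Cauchy–Schwarz, the $j$-th term has $L^q$ norm at most $Cje^{-cj}$. This proves the first claim.

For $p=2$ and $\kappa=1-\nu_s$, the drift in Lemma A.2 is $\tilde O(1)$. Hence $\mathbb ER_t^4\le C(t+1)$, and the same bound holds for $\langle\theta^{(t)}\rangle^4$. Jensen's inequality gives $\mathbb E\langle\theta^{(t)}\rangle^{-2}\ge c(t+1)^{-1/2}$, and (8) completes the proof. ∎

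**Lemma A.4 (Reachability).** *For every $K$ and every open ball $B$, there is $c>0$ with the following property. From any state with $\|\theta\|\le K$ and $\max_i\|m_i\|\le K$, one of the next two iterates lies in $B$ with probability at least $c$.*

*Proof:* The functions $\theta\mapsto\mathbb E\|\Delta_i\|^2$ are continuous. By Assumption 4 and compactness, there are $\epsilon,\epsilon'>0$, depending only on $K$, and a device $i$ such that $\mathbb E\|\Delta_i\|^2\ge\epsilon$ at all starting points within $\epsilon'$ of $\theta$.

Call a round *regular* if device $i$ is active, it selects a largest entry of $m_i+\Delta_i$, and $|h_j|\le2\mu_h$ for all $j$. Given the past and the mini-batches, this has probability at least $c$. In a regular round, $\|m_i+\Delta_i\|\le\sqrt d\,\|g_i\|$.

Fix a small $\delta>0$, and call a regular round *loud* if some active device has $\|g_j\|\ge\delta$. If either of the next two rounds is loud, the resulting iterate is conditionally Gaussian, with bounded mean and with variance bounded above and below. It then lies in $B$ with probability at least $c$.

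Suppose the first round is regular but not loud. With probability at least $c$ we have $\|n_{\rm est}\|\le1$. Then $\|\theta^+-\theta\|\le C\delta\le\epsilon'$ and $\|m_i^+\|\le\sqrt d\,\delta$. Since $\Delta_i$ is bounded, the next update satisfies $\|\Delta_i\|^2\ge\epsilon/2$ with probability at least $c$. For small $\delta$, a regular second round is then loud. ∎

**Telescoping terms.** The drift (11) depends on the memories, which we remove as follows. A $C^1$ function of $x$ has *order $j$* if it is $O(R^j)$ and its derivative is $O(R^{j-1})$. For example, $a_i$ has order $-1$ and $xx^\top/R^2$ has order $0$.

Let $\psi(x,m)$ be either $y(x)^\top m$ with $y$ of order $-1$, or $m^\top B(x)m$ with $B$ of order $0$. We call $\mathbb E_t[\psi(x,m_i')-\psi(x,m_i)]$ a *telescoping term*. Device $i$ is active with probability $r$, and $x^+-x=\tilde O(R^{-1})$. Therefore $\chi=R^{2p-2}\psi(x,m_i)/r$ satisfies
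$$|\chi|\le Cz^2R^{2p-4},\qquad \mathbb E_t[\chi^+-\chi]=R^{2p-2}\,\mathbb E_t[\psi(x,m_i')-\psi(x,m_i)]+\tilde O(R^{2p-6}). \tag{14}$$
We write $\simeq$, $\succeq$ and $\preceq$ for $=$, $\ge$ and $\le$ up to finitely many telescoping terms and an error $\tilde O(R^{-4})$.

**Lemma A.5 (Drift Criteria).** *Let $\gamma$ be continuous on the unit sphere, and write $u=x/\|x\|$.*

*(i) If $\gamma<0$ on $\mathcal C$ and $D_2\preceq R^{-2}\gamma(u)$ for $\|x\|\ge1$, then $\liminf_T\mathcal G_T>0$.*

*(ii) If $p\in[1,2)$, $\gamma>0$ on $\mathcal C$ and $D_p\succeq R^{-2}\gamma(u)$ for $\|x\|\ge1$, then $\mathcal G_T\le CT^{p/2-1}$.*

*Proof:* By compactness, we can choose $\kappa$ so that $\gamma+\kappa\eta^2Q^2\|\nabla f\|^2$ is negative on the whole sphere in case (i), and positive on the whole sphere in case (ii). Form $\Psi$ by adding to $\varphi$ the functions $\chi$ of (14) that cancel the telescoping terms. In the drift bounds below, states with $\|x\|<1$ are covered by the error term.

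*Part (i).* We have $\mathbb E_t[\Psi^+-\Psi]\le-c+Cz^NR^{-2}$ and $\Psi\ge-Cz^2$. Sum over $t<T$, and use $R^{-2}\le Cz\langle\theta\rangle^{-1}$, Lemma A.3 and Cauchy–Schwarz. This gives
$$cT-C\le C\sum_{t<T}\big(\mathbb E\langle\theta^{(t)}\rangle^{-2}\big)^{1/2}\le CT\sqrt{\mathcal G_T}.$$

*Part (ii).* Now
$$\mathbb E_t[\Psi^+-\Psi]\ge cR^{2p-4}-Cz^NR^{2p-6}. \tag{15}$$
Fix this $N$, taking $N\ge2$, and set $q=5N+2$. For a large constant $K$, define
$$\Omega=R^{2p-5+q}\sum_i\|m_i\|^q,\qquad \Phi=\max\{\Psi-\Omega,\,K\}.$$

*Step 1: $\Phi$ is a submartingale.* Suppose $\Phi>K$. We have $\Psi\le Cz^2R^{2p}$ and $\Omega\ge R^{2p-5}(z-1)^q$, so $z^{q-2}\le CR^5$. It follows that
$$z^N\le CR,\qquad \|m_i\|\le C,\qquad R\ge cK^{1/5},$$
with constants independent of $K$.

Both sparsifiers satisfy $\|m_i'\|\le\|m_i+\Delta_i\|$. Given $\Delta_i$, they also reduce the expected square norm by a factor of at most $1-k/d$. Hence $\mathbb E_t\|m_i'\|^q\le(1-k/d)\,\mathbb E_t\|m_i+\Delta_i\|^q$, and Young's inequality gives
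$$\mathbb E_t\|m_i^+\|^q\le(1-c)\|m_i\|^q+CR^{-q}.$$
Also $R^+\le R+C\xi$, and $\xi$ is independent of the new memories. For large $K$, therefore,
$$\mathbb E_t\Omega^+\le(1+C/R)\big[(1-c)\Omega+CR^{2p-5}\big]\le\Omega+CR^{2p-5}.$$
Combining this with (15), and taking $K$ large enough, we obtain
$$\mathbb E_t[\Phi^+-\Phi]\ge cR^{2p-4}-CR^{2p-5}\ge c\langle\theta\rangle^{-2}\qquad\text{on }\{\Phi>K\}. \tag{16}$$
On $\{\Phi=K\}$ the increment is nonnegative. Thus $\Phi$ is a submartingale. Since $\Phi\le K+CR^{2p}+Cz^2$, Lemma A.3 gives $\mathbb E\Phi_T\le CT^{p/2}$.

*Step 2: $\Phi$ spends little time at $K$.* We claim that, from any state, $\Phi$ reaches $[K+1,\infty)$ within $N_1=2N_0+2$ rounds with probability at least $c$. Let $K'$ be large, and consider the following three stages.

1. A flush occurs. By (13), the memories are then bounded by a constant.
2. If now $\|\theta\|\le K'$, the iterate moves outside radius $K'$ within two rounds, as Lemma A.4 permits. The memories remain bounded independently of $K'$.
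3. A second flush occurs, with $\xi\le C$ in each of its rounds. The iterate moves a bounded distance, and (13) gives $\|m_i\|\le C/\langle\theta\rangle$.

Each stage has conditional probability bounded below. At the end, $z\le C$ and $R\ge K'-C$, with $C$ independent of $K'$. Hence $\Psi-\Omega\ge R^{2p}/p-CR^{2p-2}-C\ge K+1$ for large $K'$, which proves the claim.

Optional stopping now gives $\mathbb E_t[\Phi_{t+N_1}-\Phi_t]\ge c\,\mathbf 1\{\Phi_t=K\}$. Summing over $t$,
$$\sum_{t<T}\Pr(\Phi_t=K)\le CN_1\,\mathbb E\Phi_{T+N_1}\le CT^{p/2}.$$
Summing (16) shows that $\sum_{t<T}\mathbb E[\langle\theta^{(t)}\rangle^{-2}\mathbf 1\{\Phi_t>K\}]\le CT^{p/2}$ as well. The result follows from (8). ∎

### B. Proofs of Theorem 4.1 and Theorem 4.2

**Random sparsification.** Fix a device and drop its index. Let $\lambda=k/d$ and $e=m+\Delta$. The relations below may be multiplied by functions of $x$ of order $0$.

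Since $\mathbb E_tm'=(1-\lambda)(m+a)+\tilde O(R^{-3})$, every $y$ of order $-1$ satisfies
$$y^\top m\simeq\frac{1-\lambda}{\lambda}\,y^\top a. \tag{17}$$
Because $1+2(1-\lambda)/\lambda=A$, it follows that
$$\mathbb E_t\,e_je_l\simeq m_jm_l+X_{jl},\qquad X=A\,aa^\top+\Sigma .$$

Let $\lambda_{jl}$ be the probability that coordinates $j$ and $l$ are both selected. Then $\mathbb E_tm_j'm_l'=(1-2\lambda+\lambda_{jl})\,\mathbb E_te_je_l$. Since also $\mathbb E_tm_j'm_l'\simeq m_jm_l$, we obtain
$$\mathbb E_t\,g_jg_l=\lambda_{jl}\,\mathbb E_te_je_l\simeq\frac{\lambda_{jl}}{2\lambda-\lambda_{jl}}X_{jl}.$$
The ratio equals $1$ for $j=l$, and $\beta=(k-1)/(2d-k-1)$ for $j\ne l$. For $\|x\|\ge1$, all gradients at $x$ are orthogonal to $x$, so $Xx=0$. Hence
$$\mathbb E_t\|g\|^2\simeq\operatorname{tr}X,\qquad \mathbb E_t\frac{(x^\top g)^2}{R^2}\simeq(1-\beta)\sum_ju_j^2X_{jj}.$$

The average of $X$ over the devices is $\eta^2Q^2\Xi(u)/\|x\|^2$, and $\operatorname{tr}\Xi=(A+b)V$. By (17), $2\bar m^\top\bar a\simeq\frac{A-1}r\|\bar a\|^2$. Substituting into (11) gives
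$$D_p\simeq\frac{\eta^2Q^2}{R^2}\Big[V(u)\big(\nu^{(p)}(u)-\nu^*\big)+\frac{A-1}r\|\nabla f(u)\|^2\Big],$$
where
$$\nu^{(p)}=\nu_s+\frac bs+(A+b)\Big[\nu_h+\nu_v+2(p-1)\Big(\omega\nu_h+\frac{\nu_v}d\Big)\Big].$$

We have $\nu^{(2)}=\nu$, so part (i) of Theorem 4.1 follows from Lemma A.5(i). Part (ii) follows from Lemma A.5(ii) with $p$ close to $2$. Since $\nu^{(1)}\ge\nu_0$, part (iii) follows from Lemma A.5(ii) with $p=1$ and the lower bound in Lemma A.3. ∎

**Top-$k$ sparsification.** Let $\varrho=\sqrt{1-k/d}$ and $\Lambda=\varrho/(1-\varrho)$. Young's inequality gives
$$\|m'\|^2\le\varrho^2\|m+\Delta\|^2\le\varrho\|m\|^2+\frac{\varrho^2}{1-\varrho}\|\Delta\|^2 .$$
Thus $\|m\|^2\preceq\Lambda^2\,\mathbb E_t\|\Delta\|^2\preceq CR^{-2}$. For every $\epsilon>0$, it follows that
$$|2\bar m^\top\bar a|\preceq\epsilon R^{-2}+C_\epsilon\|\bar a\|^2. \tag{18}$$

*Tunable phase.* The vectors $g$ and $m'$ have disjoint supports, so $\|g\|^2=\|m+\Delta\|^2-\|m'\|^2$. Using $2m^\top\Delta\le\|m\|^2/\Lambda+\Lambda\|\Delta\|^2$, we find
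$$\mathbb E_t\|g\|^2\simeq\mathbb E_t\big[\|\Delta\|^2+2m^\top\Delta\big]\preceq(1+2\Lambda)\,\mathbb E_t\|\Delta\|^2\preceq\frac{4d}k\big(\|a\|^2+\operatorname{tr}\Sigma\big).$$
For $p=2$, the bracket in (11) is at most $3(\nu_h+\nu_v)\|g_i\|^2$. With (18) and a small $\epsilon$, the second condition of Theorem 4.2 therefore gives the hypothesis of Lemma A.5(i).

*Frozen phase.* Let $\|y\|_{(k)}^2$ be the sum of the $k$ largest squared entries of $y$. The vector $g$ is $k$-sparse and equals $\Delta-(m'-m)$. So every $y$ of order $-1$ satisfies
$$\mathbb E_t\|g\|^2\ge2y^\top\mathbb E_tg-\|y\|_{(k)}^2\simeq2y^\top a-\|y\|_{(k)}^2 .$$

For a fixed $a$, one of the choices $y=a$ and $y=(\|a\|_1/k)\operatorname{sign}(a)$ makes the right side at least $\max\{\|a\|^2,\|a\|_1^2/k\}$. The same choice achieves this bound up to $\epsilon$ in a neighborhood of $a$. The right side is concave in $y$, so a partition of unity gives a smooth map $a\mapsto W(a)$ that achieves the bound up to $\epsilon$ everywhere.

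Since $Ra$ has order $0$, the function $y=W(Ra)/R$ has order $-1$. Therefore
$$\mathbb E_t\|g\|^2\succeq\max\{\|a\|^2,\|a\|_1^2/k\}-\epsilon R^{-2}.$$
With (18) and a small $\epsilon$, the first condition of Theorem 4.2 gives the hypothesis of Lemma A.5(ii) for $p=1$. Lemma A.3 supplies the matching lower bound. ∎

### C. Proof of Theorem 4.3

The updates are bounded, so the top-$k$ memories are bounded deterministically. All local iterates thus lie within a constant distance of $x$. Let $S=\langle\Pi x\rangle$.

Invariance in the block gives $\|\Pi\nabla\ell\|+\|\Pi\nabla^2\ell\|\le C/\langle\Pi\theta\rangle$. For $\|\Pi\theta\|>1$ it also gives $(\Pi\theta)^\top\nabla\ell=0$ and $\nabla^2\ell\,\Pi\theta=-\Pi\nabla\ell$. As in (10), when $S$ is large, every local iterate $y$ satisfies
$$(\Pi y)^\top(I-\alpha H)G'=\alpha(G+G'')^\top\Pi G'=O(S^{-2}).$$
Since $\|x-y\|\le C$ and $\|\Pi(I-\alpha H)G'\|\le C/S$, we obtain $|(\Pi x)^\top\Delta_i|\le C/S$. This bound is immediate when $S$ is bounded. It implies $\mathbb E_t(S^+)^2\le S^2+C$, and so $\mathbb ES_T\le C\sqrt T$.

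We apply the three parts of $x^+-x$ in turn to the convex function $\langle\Pi\,\cdot\rangle$.

1. By convexity, the local updates lower it by at most $C/S^2$.
2. The fading term has conditional mean zero, so it does not lower the expectation.
3. The Gaussian term has variance bounded above and below. In dimension at least two, the Laplacian of $\langle y\rangle$ is at least $1/\langle y\rangle$. By the heat equation and Jensen's inequality, this term raises the expectation by at least $c/S$.

Hence $\mathbb E_tS^+\ge S+c/S$ whenever $S\ge K$, for a large constant $K$. If $S<K$, the Gaussian term gives $S^+\ge K+1$ with probability at least $c$. So $\max\{S,K\}$ has drift at least $c/S$ in every state. Summing gives $\sum_{t<T}\mathbb ES_t^{-1}\le C\sqrt T$, which is the first claim because $\|x-\theta\|\le C$.

Fine-tuning moves the block by $O(\langle\Pi\theta\rangle^{-1})$, and the gradient in the block has the same order along this move. Omitting it changes the loss by $O(\langle\Pi\theta\rangle^{-2})$, which gives the second claim. ∎

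### D. Proof of Theorem 5.1

Since $\|\nabla F(\theta)\|\le C\langle\theta\rangle^{-1}$, equation (8) gives $\mathcal E_T\le C\mathcal G_T$.

For the converse, we first note that $F$ is not constant. Indeed, $F(cu)\to f(u)$ as $c\to\infty$ for every unit vector $u$, whereas $F(u)\le f(u)-\frac\alpha2V(u)<f(u)$. So there is an open ball $B$ on which $\|\nabla F\|\ge c$.

Suppose $\mathcal G_T\ge\epsilon$. By (8) and Lemma A.3, there is $K=K(\epsilon)$ such that
$$\frac1T\sum_{t<T}\Pr\Big(\|\theta^{(t)}\|\le K,\ \max_i\|m_i^{(t)}\|\le K\Big)\ge c\epsilon .$$
Lemma A.4 then gives $\sum_{t<T+2}\Pr(\theta^{(t)}\in B)\ge c(\epsilon)T$, and hence $\mathcal E_{T+2}\ge c(\epsilon)$.

Finally, $\langle\theta\rangle^2\|\nabla f(\theta)\|^2=R^2\|\nabla f(x)\|^2+\tilde O(R^{-2})$. Sum (12) with $p=2$, and bound the error terms as in Lemma A.5(i). This gives
$$\sum_{t<T}\mathbb E\big[\langle\theta^{(t)}\rangle^2\|\nabla f(\theta^{(t)})\|^2\big]\le C+C\,\mathbb ER_T^2+CT\sqrt{\mathcal G_T}.$$
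By Lemma A.3, $\mathbb ER_T^2\le C\sqrt T\le CT\mathcal G_T$. Since $\mathcal G_T$ is bounded, (6) follows. ∎
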